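# Incremental forest building: the optimal time exponent for CFN phylogeny estimation with long branches, and the threshold for subquadratic time

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** An absolute fast converging (AFC) method recovers every $n$-leaf model tree with edge weights in $[f,g]$ from polynomially many sites, without being told $f$ or $g$. Zhang, Rao and Warnow showed that their method INC is AFC and takes $O(n^2)$ time once a distance matrix is available. Computing that matrix from $k$ sites in the usual way takes order $n^2k$ time. We ask how much time the whole task requires.

**Results:** Fix $0<f\le g$, and let $g^*=(\ln 2)/4$ be the Kesten–Stigum threshold of the Cavender–Farris–Neyman (CFN) model. We give a randomized AFC method that, on sequences of sufficient polynomial length, takes total time $n^{\max\{1.686,\;2g/g^*-1\}}$ up to polylogarithmic factors. For $g>g^*$ we prove that every method must read $\Omega(n^{2g/g^*-1})$ entries of the alignment in the worst case, however long the sequences are. This determines the optimal time exponent for all $g\ge1.343\,g^*$. It also shows that time $O(n^{2-c})$, for some $c>0$, is achievable if and only if $g<\frac32g^*$. The upper bound extends to each fixed generalized time reversible (GTR) model with unknown rate matrix.

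**Keywords:** Phylogeny estimation, Absolute fast converging methods, Running time, Lower bounds, Ancestral sequences

## Introduction

A method for estimating a large phylogeny consumes two resources: sites and time. Absolute fast converging methods [1, 2] need only polynomially many sites, and several of them take quadratic time [3–5]. In particular, Zhang, Rao and Warnow [5] proved that INC is AFC under the CFN and GTR models and runs in $O(n^2)$ time. For methods that see short sequences only through distance queries, King et al. [4] showed that this is nearly optimal.

The bound for INC assumes that the distances have already been computed, and that computation is the larger expense. For example, in a balanced tree with all weights $g$, two leaves separated by the root have correlation $n^{-g/g^*}$. Estimating this one distance from their two sequences takes about $n^{2g/g^*}$ sites.

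For $g<g^*$, the estimation of ancestral sequences reduces the number of sites to $O(\log n)$ [6–9], with discretized weights in the case of general trees. The method of Mihaescu et al. [8] takes $O(n^2k+n^3)$ time. The work closest to ours is by Brown and Truszkowski [10], who obtain subquadratic total time for discretized weights below $g^*$. Their exponent tends to 1 for very short edges, and is about 1.85 when substitution probabilities reach 0.10. For $g>g^*$, polynomially many sites are necessary [6] and sufficient [1, 11]. In this range we know of no published method that is truly subquadratic on all trees, and of no matching bounds on running time.

Let $\omega\in[2,3)$ be a constant such that $N\times N$ matrices can be multiplied in $O(N^\omega)$ operations, and put
$$\alpha=\max\{0,\;g/g^*-1\}.$$
We present a method, *incremental forest building* (IFB), and prove the following under the CFN model, for fixed $f\le g$, all topologies, and without discretization.

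- From $k\ge Cn^{2\alpha}\log^{21}n$ sites, IFB recovers the tree with high probability in total time $\tilde O\big(n^{1+2\alpha}+n^2/\min\{k,\sqrt n\}^{3-\omega}\big)$. If also $k\ge\sqrt n$, this is $\tilde O(n^{1+2\alpha}+n^{(1+\omega)/2})$ (Theorem 9).
- For $g>g^*$, every method must read $\Omega(n^{1+2\alpha})$ entries on some model tree (Theorem 10).

The figures in the abstract use $\omega=2.372$ [12]. A recent preprint [13] permits any $\omega>9/4$, and then the bounds match for all $g>\frac{21}{16}g^*$. Where they match, IFB builds the entire tree in about $1/n$ of the time needed for the single distance in the example above.

Several ingredients come from earlier work. Growing a forest with ancestral estimates follows [7, 8, 10], and keeping one estimate per direction at each node follows [8]. Our estimates are the linear ones of Evans et al. [14], whose concentration and use under GTR were developed by Roch [9]. The argument that our subtrees do not cross is Mossel's [15]. The search for close nodes draws on Valiant's use of fast matrix multiplication to find correlations [16], on compressed matrix multiplication [17, 18], and on the idea of deriving one column of a product from a similar one [19]. What we add is a schedule in which the number of new nodes falls as the estimates get noisier, a structure theorem that makes their correlation matrix compressible for every $f$, and the lower bound.

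## Background material

### The CFN model and absolute fast convergence

A CFN model tree is a rooted binary tree $T$ with $n\ge4$ leaves. At each site the root has a uniform state in $\{-1,1\}$, and the state flips along edge $e$ with probability $p(e)<1/2$. Sites are independent. The weight of $e$ is $w(e)=-\frac12\ln(1-2p(e))$, and $CFN_{f,g}$ consists of the model trees with all weights in $[f,g]$.

**Definition 1** (From [2]) A method that is not given $f$ or $g$ is *AFC* if, for all $0<f\le g$ and $\eta>0$, some polynomial number of sites lets it recover the unrooted topology of each tree in $CFN_{f,g}$ with probability at least $1-\eta$.

Let $[u,v]$ be the path between vertices $u$ and $v$, and let $d(u,v)$ be **twice** its weight. Edges thus have length in $[2f,2g]$. A *branch* at $v$ is a component of $T-v$. The *median* of three vertices is the vertex common to the three paths between them.

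### Conventions

We assume random access to the alignment and unit-cost arithmetic, including exponentials and logarithms. Put
$$L=\lceil\log_2(nk)\rceil,\quad \epsilon=L^{-2},\quad K=\min\{\lfloor k/(4L)\rfloor,\lfloor\sqrt n\rfloor\},\quad \delta=\min\{L^{-3},L^2/\sqrt K\}.$$
Constants may depend on $f$ and $g$, and $\tilde O$ also hides a constant power of $L$. We assume that $L$ exceeds a suitable constant, which the constant $C$ in the sequence length ensures. An event is *very likely* if it fails with probability $e^{-\Omega(L^2)}$. An intersection of $2^{O(L)}$ such events is very likely.

Write $s_v$ for the state of $v$ at one site, and $\sigma_x=s_x$ for a leaf $x$. The upper bounds use only the Markov property of the states on $T$ and the following two facts.

- **(M1)** $E\sigma_x=0$, and $|E[\sigma_x\mid s_v]|\le b_0e^{-d(v,x)}$ for all vertices $v$, where $b_0$ is a constant.
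- **(M2)** $|E\sigma_x\sigma_y-e^{-d(x,y)}|\le\delta e^{-d(x,y)}$ for all leaves $x,y$.

Under CFN, $b_0=1$ and the error in (M2) is zero. The slack is for the GTR model.

For linear forms $Z=\sum_xc_x\sigma_x$ and $Z'=\sum_yc'_y\sigma_y$ with nonnegative coefficients, define
$$\beta(Z,v)=\sum_xc_xe^{-d(v,x)},\qquad S(Z,Z')=\sum_{x,y}c_xc'_ye^{-d(x,y)}.$$
We call $\beta(Z,v)$ the *gain* of $Z$ at $v$. Since $S$ is the CFN covariance, it is positive semidefinite. The average of $ZZ'$ over a specified set of sites is written $\langle Z,Z'\rangle$.

## Incremental forest building (IFB)

### High-level description of IFB

IFB makes one *run* for each guess $\gamma\in\{1/L,2/L,\dots,L\}$ of the maximum edge length. It interleaves the $L^2$ runs step by step and returns the first tree that any of them produces. If none does, it returns an arbitrary tree.

A run has rounds $j=0,1,\dots,\lceil\log_2n\rceil-1$, and each round has its own block of $\lfloor k/(4L)\rfloor$ sites. The parameters are
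$$R=5\gamma+1,\quad \Lambda=\max\{1,e^{2\gamma}/2\},\quad m=2^j,\quad V_j=L^7\Lambda^{j+1},\quad k_j=\lceil L^6e^{60R}V_j^2\rceil .$$
A run is abandoned if $k_j$ exceeds the block length or if a step is undefined.

**Definition 2** A run maintains a growing set of vertices called *anchors*, initially the leaves, and a growing set of pairs of anchors called *links*, initially empty. At the start of round $j$, let $U_j\subseteq T$ be the union of the leaves and the paths between linked anchors. The *nodes* are the leaves and the vertices of degree three in $U_j$. Suppressing the vertices of degree two in $U_j$ gives a forest $F_j$. The state of the run is *valid* if every anchor is a node, every link has length at most $R+\epsilon$, and the run holds $F_j$ with each edge length correct to within $4\epsilon$.

In a valid state each edge of $F_j$ lies within the path of some link, because links end at nodes. Round $j$ has the following steps.

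1. Promote some nodes to anchors, and assign to each node linear forms called *probes*. These give distance estimates $\hat d$ between nodes.
2. *Search:* find a set of candidate pairs that includes every pair of nodes $u,v$ with $d(u,v)\le8R$ in which $u$ is new, that is, not a node of $F_{j-1}$. In round 0 all leaves are new. Add the candidates with $\hat d\le9R$ to a list $\mathcal N$.
3. Link every pair of anchors in $\mathcal N$ with $\hat d\le R$.
4. Compute $F_{j+1}$, and return it if it is connected.

### Computing the anchors and probes

Each leaf $x$ is the *base* of one probe, $\sigma_x$. Now let $a$ be an internal node and $e$ an edge of $F_j$ at $a$. Start a random walk from $a$ along $e$, choosing uniformly between the two onward edges at each internal node. The walk *succeeds* if it reaches a leaf within $j+1$ edges, each of estimated length at most $\gamma+4\epsilon$. Let $\mu(x)$ be the probability that it succeeds at $x$, let $\ell(a,x)$ be the sum of the estimated edge lengths from $a$ to $x$, and set
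$$Z_{a,e}=\sum_x\mu(x)e^{\ell(a,x)}\sigma_x .$$
If $a$ is not yet an anchor and two of its edges have success probability at least $1/2$, then $a$ becomes an anchor. The two forms $Z_{a,e}$ become probes with base $a$, and they are never altered afterwards.

There are at most $3n$ probes. The success probabilities, and the values of all probes at one site, take $O(nL^2)$ time to compute. For this we use dynamic programming over the directed edges of each stored forest and the number of steps remaining.

Each leaf is *assigned* its own probe. An internal node $v$ is assigned one probe for each of its three edges $e$, as follows. Choose a link whose path contains $e$, and let $a$ be its endpoint beyond $e$. Then choose a probe based at $a$ whose support is not in the branch at $a$ containing $v$. The three probes assigned to $v$ are supported in different branches at $v$.

### Computing distances between nodes

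Here averages are over the first $k_j$ sites of the current block. The estimated gain of a leaf's probe at that leaf is 1. For an internal node $v$ with probes $Z_1,Z_2,Z_3$, put
$$\hat\beta(Z_1,v)=\big(\langle Z_1,Z_2\rangle\langle Z_1,Z_3\rangle/\langle Z_2,Z_3\rangle\big)^{1/2},$$
and symmetrically for $Z_2,Z_3$. Set $\hat d(v,v)=0$, and for $u\ne v$ set
$$\hat d(u,v)=-\ln\min_{Z,Z'}\frac{\langle Z,Z'\rangle}{\hat\beta(Z,u)\hat\beta(Z',v)},$$
where $Z$ and $Z'$ range over the probes assigned to $u$ and $v$. A nonpositive minimum gives $\hat d=\infty$. These values are computed only when needed.

The simplest form of Step 2 is *direct search*. It obtains all averages between probes of new nodes and all probes as one matrix product, and evaluates $\hat d$ for every pair containing a new node.

### Computing the next forest

First merge the components of $F_j$ along the new links. A *name* is a triple of nodes, with repetition allowed, that lie in one merged component and have pairwise $\hat d\le2R+1$. It stands for its median. For a name $(a_1,a_2,a_3)$ put
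$$h_1=\tfrac12\big(\hat d(a_1,a_2)+\hat d(a_1,a_3)-\hat d(a_2,a_3)\big),$$
and define $h_2,h_3$ symmetrically.

Two names $(a_i)$ and $(a'_l)$ in the same component are *compared* if $a_1=a'_1$ or $\{a_1,a'_1\}\in\mathcal N$. Their estimated distance is
$$\max_{i,l}\big(\hat d(a_i,a'_l)-h_i-h'_l\big).\tag{1}$$
Identify names for which (1) is at most $4\epsilon$. Then take a minimum spanning forest of the compared pairs, with (1) as edge lengths. An old node $v$ is located in the result through its name $(v,v,v)$.

## Theoretical properties of IFB under the CFN model

In Theorems 1–3, $\gamma$ is arbitrary. We condition on the earlier rounds, and assume that the states up to the start of round $j$ are valid and that the conclusions below held in those rounds. The probes are then fixed forms, independent of block $j$.

The *span* of a probe $Z=\sum c_x\sigma_x$ with base $a$ is the union of the paths $[a,x]$ with $c_x>0$. The base has *level* 0. Another vertex of the span has level $i$ if it lies on the $i$th forest edge of the defining walk and is not the initial vertex of that edge. A vertex $z$ is *beyond* $p$ if $p\in[a,z]$. Put
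$$y_z=\sum_{x\text{ beyond }z}c_xe^{-d(z,x)},$$
which vanishes outside the span.

**Theorem 1** *The probes of round $j$ have the following properties.*

*(a) $1/4\le\beta(Z,a)\le2$. A vertex $z$ of level $i$ has $d(a,z)\le i\gamma+1$ and $y_z\le2^{2-i}e^{i\gamma}$.*

*(b) Each forest edge used by a probe contains at most $L^2$ vertices of $T$. If $p$ has level $i$, then $\sum_{z\text{ beyond }p}y_z^2\le2^{-i}V_j/L^3$.*

*(c) A vertex has level $i$ in at most $2^{i+1}L$ probes, and lies in at most $8Lm$ spans.*

*(d) For any fixed set of $h$ sites of block $j$, it is very likely that $|\langle Z,Z'\rangle-EZZ'|\le V_j/\sqrt h$ for all probes $Z,Z'$. Also $S(Z,Z')\le V_j/L^3$.*

*Proof* (a) The claim is clear for leaf probes. A successful walk has at most $L$ edges, each of true length at most $\gamma+8\epsilon$. Hence $|\ell(a,x)-d(a,x)|\le4/L$ and $d(a,z)\le i\gamma+8/L$. The bound on the gain follows from $1/2\le\sum\mu(x)\le1$. For $x$ beyond $z$,
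$$c_xe^{-d(z,x)}=\mu(x)e^{\ell(a,x)-d(a,x)}e^{d(a,z)}\le2\mu(x)e^{i\gamma},$$
and these leaves have total probability at most $2^{1-i}$.

(b) Such an edge contains at most $1+(\gamma+1)/(2f)\le L^2$ vertices. So at most $L^22^{l-i}$ vertices of level $l$ are beyond $p$. By (a), the sum is at most $16L^22^{-i}\sum_{l\le j+1}\Lambda^l\le2^{-i}L^4\Lambda^{j+1}$.

(c) An anchor is the base of at most two probes. An internal probe is determined by its round and its first directed edge. In one forest, at most $3\cdot2^{i-1}$ nonbacktracking walks of $i\ge1$ edges give a specified vertex level $i$. Sum over the rounds, and then over $i\le j+1$.

(d) Root $T$ at $a$ and reveal the states, parents first. By the Markov property and (M1), revealing $s_z$ changes the conditional expectation of $Z$ by at most $2b_0y_z$. Azuma's inequality and (b) give
$$P(|Z|>t)\le2\exp(-L^2t^2/V_j).$$
A product of two probes therefore has subexponential norm $O(V_j/L^2)$. By Bernstein's inequality [20, Lemma 2.7.7 and Theorem 2.8.1], the stated deviation is exceeded with probability at most $2\exp(-\Omega(\min\{L^4,L^2\sqrt h\}))$.

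Finally, group the pairs of leaves by the last common vertex of their paths from $a$. This gives $S(Z,Z)\le\sum_zy_z^2\le V_j/L^3$, and Cauchy–Schwarz completes the proof. □

**Theorem 2** *It is very likely that $|\hat d(u,v)-d(u,v)|\le\epsilon$ for all nodes with $\min\{d(u,v),\hat d(u,v)\}\le20R$.*

*Proof* A probe $Z$ with base $a$ that is assigned to $u$ has
$$\beta(Z,u)=e^{-d(u,a)}\beta(Z,a)\ge e^{-R-\epsilon}/4\ge e^{-3R}.\tag{2}$$
By (M2) and Theorem 1(d), $\langle Z,Z'\rangle=(1\pm L^{-3})S(Z,Z')\pm L^{-3}e^{-30R}$ for all probes. Two probes assigned to $u$ lie in different branches at $u$, so for them $S(Z,Z')=\beta(Z,u)\beta(Z',u)$. Every estimated gain therefore has relative error $O(L^{-3})$.

For probes assigned to distinct nodes $u$ and $v$, the triangle inequality gives
$$S(Z,Z')\ge\beta(Z,u)\beta(Z',v)e^{-d(u,v)}.\tag{3}$$
Equality holds for some pair: at each internal endpoint, choose a probe in a branch that does not contain the other endpoint. So the minimum defining $\hat d$ equals
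$$(1\pm O(L^{-3}))e^{-d(u,v)}\pm O(L^{-3}e^{-24R}).$$
In the stated range, taking logarithms leaves an error of $O(L^{-3})\le\epsilon$. □

The gains are measured afresh in every round, so errors do not accumulate.

**Theorem 3** *Suppose that the conclusion of Theorem 2 holds and that the search meets its specification. Then after Step 3 any two anchors within distance $R-\epsilon$ are linked, and the state at the start of round $j+1$ is valid.*

*Proof* Nodes remain nodes. By induction, after Step 2 the list $\mathcal N$ contains all pairs of nodes within distance $8R$, and only pairs within distance $10R$. The claim about anchors follows, as does the bound $R+\epsilon$ on links.

*Components.* We show that links $ab$ and $a'b'$ with intersecting paths are connected in the graph of links. This is clear if they share an endpoint. If an endpoint, say $a'$, is interior to $[a,b]$, then $d(a,a')\le R+\epsilon-2f\le R-\epsilon$, so $aa'$ is a link. Otherwise the paths share an interior vertex, and hence an edge, because degrees are at most three. Label the endpoints so that $a$ and $a'$ are on the same side of this edge. Then
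$$d(a,a')+d(b,b')\le2(R+\epsilon)-4f,$$
so $aa'$ or $bb'$ is a link. Thus the merged components are exactly those of $U_{j+1}$.

*Nodes.* The median of a name is one of its members or a vertex of degree three in $U_{j+1}$, and so is a node of $F_{j+1}$. Conversely, the three edges at a vertex of degree three lie on link paths. These supply anchors within $R+\epsilon$ in its three branches, and those anchors form a name for it.

*Distances.* If two names in one component have medians within $R+\epsilon$, their first members are within $5R+2+3\epsilon\le8R$, so the names are compared. All members of two compared names are within $20R$ of each other.

With exact distances, $h_i$ is the distance from $a_i$ to its median, so each term of (1) is at most the distance between the medians. A branch at a median contains at most one member of its name. Hence some path $[a_i,a'_l]$ passes through the two medians in order, and its term attains the bound. The error in (1) is thus at most $\epsilon+2\cdot\frac32\epsilon=4\epsilon$. Since $8\epsilon<2f$, names are identified exactly when their medians agree.

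*Edges.* Each edge of $F_{j+1}$ has length at most $R+\epsilon$, so it is a compared pair. Any other compared pair is longer, by at least $2f$, than each edge on the path joining it in $F_{j+1}$. It is therefore strictly heaviest on a cycle, also in estimated length, and the minimum spanning forest omits it. □

So it is very likely that no run returns a wrong tree, whatever its guess. We next show that a large enough guess makes progress.

**Theorem 4** *Let $\gamma\ge2g$, and suppose that the conclusions of Theorem 3 hold in every round. Then $U_j$ contains the whole subtree below each vertex with at most $2^j$ descendant leaves. Moreover, round $j$ has at most $16n/2^j$ new nodes.*

*Proof* Both claims hold for $j=0$. Assume the first for $j$, where $2^j<n$. Call a vertex *light* if it has at most $2^j$ descendant leaves, and *heavy* otherwise.

Let $a$ be an internal child of a light vertex. Then $a$ and all its descendants are nodes, and the forest edges below $a$ are single edges of $T$. A downward walk from $a$ can fail only by heading for a leaf at least $j+2$ edges away. Each such leaf has probability at most $2^{-j-1}$, so the walk fails with probability at most $1/2$. Hence $a$ is an anchor after Step 1.

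Every light vertex is therefore an anchor or has a child that is one. Suppose two light vertices have disjoint subtrees and are at most three edges apart. These anchors are then within distance $5\gamma\le R-\epsilon$, so they are linked. The path between the two light vertices thus lies in $U_{j+1}$.

The heavy vertices with at most one heavy child form disjoint maximal downward paths. By the last paragraph, the light subtrees hanging from one such path lie in one component of $U_{j+1}$. If a heavy vertex has at most $2^{j+1}$ descendant leaves, its heavy descendants form a single path ending at a vertex with two light children. Its whole subtree then lies in $U_{j+1}$, which proves the first claim.

There are at most $n/2^j$ heavy vertices with no heavy child, and fewer with two. So there are at most $2n/2^j$ of the maximal paths, and every leaf lies in a light subtree hanging from one of them. Consequently $F_j$ has at most $4n/2^j$ components for every $j$. A forest with $c$ components has between $n-2c$ and $n-2$ internal nodes. The number of new nodes in round $j\ge1$ is therefore at most $2\cdot4n/2^{j-1}$. □

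**Theorem 5** *For all $0<f\le g$ there is a constant $C$ such that, for every tree in $CFN_{f,g}$ and $k\ge Cn^{2\alpha}\log^{21}n$, IFB with direct search is very likely to return the true topology in time $\tilde O(n^2+n^{1+2\alpha})$.*

*Proof* By Theorems 2 and 3, no run returns a wrong tree. Call the run with the least guess $\gamma\ge2g$ the *principal run*. Interleaving costs a factor $L^2$, so it suffices to analyze this run.

Here $\gamma\le2g+1/L$ and $e^{4g}\le2^{1+\alpha}$, so $\Lambda^{j+1}=O(m^\alpha)$ and $k_j=O(L^{20}m^{2\alpha})$. The blocks are long enough when $C$ is large. By Theorem 4, the run returns a tree.

Only $O(1)$ vertices lie within $20R$ of any vertex. So $\mathcal N$, the links, the names and the compared pairs all number $O(n)$, and they can be enumerated from $\mathcal N$. Apart from the search, a round takes time $\tilde O(nk_j)=\tilde O(n^{1+2\alpha})$.

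Direct search is a matrix product with dimensions $O(n/m)$, $k_j$ and $O(n)$. Even the ordinary algorithm computes it in time $\tilde O(n^2m^{2\alpha-1})$, which is $\tilde O(n^2+n^{1+2\alpha})$ for $1\le m\le n$. □

## Accelerating IFB using compressed search

When $\alpha<1/2$, the early searches dominate the running time. We would like to test random signed sums of many probes at once. The obstacle is that, for small $f$, a probe may have appreciable correlation with almost all the others, and these correlations swamp the sums. We show that this background takes few different shapes, so it can be subtracted.

### Structure of the correlation matrix

For Theorems 6 and 7, consider round $j$ of a run to which Theorem 4 applies, with
$$\gamma<\tfrac34\ln2,\qquad \max\{m,k_j\}\le K.\tag{4}$$
Then $V_j^2\le2L^{14}m$ and $m\le n/K$.

Let $M$ be the matrix of averages $\langle Z,Z'\rangle$ over the first $K$ sites of the block. Its rows are the at most $48n/m$ probes assigned to new nodes, and its columns are all the probes. By (M2) and Theorem 1(d), we may assume that
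$$|M_{Z,Z'}-S(Z,Z')|\le2V_j/\sqrt K\quad\text{for all }Z,Z'.\tag{5}$$

**Theorem 6** *For each probe $Z'$ and set $\mathcal Z$ of probes,*
$$\sum_{Z\in\mathcal Z}S(Z,Z')^2=O(L^{22}m+L^{12}|\mathcal Z|).$$
*For each constant $c>0$, only $\tilde O(m)$ probes $Z$ have $S(Z,Z')\ge c$.*

*Proof* Let $a,a'$ be the bases of $Z,Z'$, and use primes for quantities belonging to $Z'$. Take leaves $x,x'$ in the two supports, and let $p,p'$ be their nearest vertices on $[a,a']$. If $[p,x]$ and $[p',x']$ share a vertex off $[a,a']$, then $[x,x']$ passes through their last common vertex. Otherwise $d(x,x')=d(x,p)+d(p,p')+d(p',x')$. Therefore $S(Z,Z')\le A(Z)+B(Z)$, where
$$A(Z)=\sum_{z\notin[a,a']}y_zy'_z,\qquad B(Z)=\sum_{p,p'\in[a,a']}y_py'_{p'}e^{-d(p,p')}.$$

Each span contains at most $2L^3$ vertices of $[a,a']$. Since $e^{4\gamma/3}\le2$, Theorem 1(a) gives $y_p\le6e^{-d(a,p)/3}$, and likewise for $y'$. Hence
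$$B(Z)=O(L^6e^{-d(a,a')/3}).$$

In $A(Z)$, group the vertices $z$ by their nearest vertex $p$ on $[a,a']$. A group contributes only if $p$ is in both spans, say at levels $i_Z(p)$ and $i'(p)$. By Cauchy–Schwarz and Theorem 1(b), it contributes at most $V_j2^{-(i_Z(p)+i'(p))/2}$. A second use of Cauchy–Schwarz gives
$$\sum_ZA(Z)^2\le2L^3V_j^2\sum_{p\in\operatorname{span}Z'}2^{-i'(p)}\sum_{Z:\,p\in\operatorname{span}Z}2^{-i_Z(p)}.$$
The inner sum is $O(L^2)$ by Theorem 1(c), and $\sum_p2^{-i'(p)}=O(L^3)$ by Theorem 1(b). So $\sum_ZA(Z)^2=O(L^{22}m)$, which proves the first claim.

If $S(Z,Z')\ge c$, then $A(Z)\ge c/2$ or $d(a,a')=O(\log L)$. The first case covers $\tilde O(m)$ probes. The second covers $\tilde O(1)$ probes, since edges have length at least $2f$. □

Write $M_Z$ for the column of probe $Z$, and set $q=L^4K$ and $\Delta=L^{23}n/K$.

**Theorem 7** *The columns of $M$ can be partitioned into at most $q$ ordered classes with the following property. If $Z''$ precedes $Z'$ in a class, then $\|M_{Z'}-\lambda M_{Z''}\|_2^2\le\Delta$ for some $\lambda\in[0,1]$.*

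*Proof* Repeatedly choose a lowest vertex whose remaining subtree contains the bases of more than $n/K$ rows, and cut off that subtree. At most $48K/m$ vertices are chosen. Add the branching vertices of the subtree that they span, and call the resulting set $P_1$. Then $|P_1|\le96K/m$. Each component $D$ of $T-P_1$ contains the bases of at most $n/K$ rows and has at most two neighbors in $P_1$.

Whenever $D$ has two neighbors $p_1,p_2$, add the vertices of $[p_1,p_2]$ within distance $L^2$ of either end. This gives a set $P\supseteq P_1$ of size $O(L^2K/m)$. A component $H$ of $T-P$, contained in $D$, is of one of two kinds:

1. $H$ has exactly one neighbor $p$.
2. Every vertex of $H$ is farther than $L^2$ from every vertex outside $D$.

Indeed, the second alternative holds if $D=T$ or if $H$ meets the path $[p_1,p_2]$, and the first holds otherwise.

Each column whose span meets $P$ forms its own class. There are $O(L^3K)$ of these by Theorem 1(c). Classify the other columns by the component $H$ containing their span. This adds at most $3|P|+1$ classes, so there are at most $q$ in all.

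Fix $H\subseteq D$, and call a row *local* if its span meets $D$. A local row is based in $D$ or has a neighbor of $D$ in its span. So there are at most $n/K+16Lm$ local rows.

If $H$ is of the first kind, then $S(Z,Z')=\beta(Z,p)\beta(Z',p)$ for every nonlocal row $Z$ and every column $Z'$ of the class. Order the class by decreasing gain at $p$, and take $\lambda=\beta(Z',p)/\beta(Z'',p)$. Then $S(Z,Z')-\lambda S(Z,Z'')=0$ on nonlocal rows.

If $H$ is of the second kind, take any order and $\lambda=0$. The coefficients of a probe sum to at most $e^L$, so $S(Z,Z')\le e^{2L-L^2}\le1/n$ on nonlocal rows.

In both cases, Theorem 6 bounds the sum of $(S(Z,Z')-\lambda S(Z,Z''))^2$ over local rows by $O(L^{22}n/K)$. By (5), passing from $S$ to $M$ adds a vector of squared norm $O((n/m)V_j^2/K)=O(L^{14}n/K)$. □

### Finding the large entries

We use the following form of CountSketch [17, 18]. For each $b$ there is a random matrix $\Phi$, with $\tilde O(b)$ rows and $\tilde O(1)$ nonzero entries per column, that works for any fixed vector $x$ of dimension at most $3n$. From $\Phi x$ we can list in $\tilde O(b)$ time the nonzero entries of a vector $\hat x$ that is very likely to satisfy
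$$\|\hat x-x\|_\infty\le\eta:=\|x\|_2/\sqrt b.$$

For completeness, here is the construction. Hash the coordinates into $bL^2$ buckets with independent random signs. Record each bucket's signed sum and, for each bit position, the signed sum over members whose index has that bit set. For a fixed index $i$, the other coordinates contribute variance at most $\eta^2/L^2$ to each of the $O(L)$ sums of its bucket. By Chebyshev's inequality, all these contributions are at most $\eta/4$ in absolute value with probability $1-O(1/L)$. If also $|x_i|>\eta$, comparing the absolute value of each bit sum with half that of the bucket sum reveals $i$. Repeat $L^2$ times. Estimate each revealed coordinate by the median of its sign-corrected bucket sums, and all others by zero.

The matrix $M$ is available as a product $XY^{\mathsf T}$ with inner dimension $K$. Put $\rho=e^{-15R}$. *Compressed search* repeats the following steps, with fresh randomness, until no columns remain.

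1. Sample $4q$ of the remaining columns uniformly with replacement, and call them *landmarks*. Compute them exactly, report their entries that are at least $\rho$, and remove them.
2. Draw a matrix $G$ with $L^2$ rows and independent uniform entries $\pm1/L$, and compute $GM=(GX)Y^{\mathsf T}$. *Match* a remaining column $Z'$ to a landmark $Z''$ if $\|G(M_{Z'}-\lambda M_{Z''})\|_2\le2\sqrt\Delta$ for some $\lambda\in[0,1]$. Keep one match per column.
3. With $b=\lceil256\Delta/\rho^2\rceil$, compute $\Phi M=(\Phi X)Y^{\mathsf T}$. For each matched column, decode $x=M_{Z'}-\lambda M_{Z''}$. Report the positions where $\hat x+\lambda M_{Z''}\ge3\rho/4$, and remove the column.

The candidate pairs are the pairs of nodes assigned a reported pair of probes. From now on, IFB uses compressed search when (4) holds and direct search otherwise.

**Theorem 8** *In every run with a valid state, compressed search is very likely to meet the specification of the search step. In the principal run, it is very likely to take time $\tilde O(n^2K^{\omega-3})$ and to produce $\tilde O(n)$ candidates.*

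*Proof* It is very likely that $G$ preserves norms to within a factor 2 on the linear span of every pair of columns [20, Theorem 4.6.1]. A matched column then has $\|x\|_2\le4\sqrt\Delta$, so $\|\hat x-x\|_\infty\le\rho/4$. Thus every entry of $M$ that is at least $\rho$ is reported, and every reported entry is at least $\rho/2$.

By (2) and (3), probes of nodes within distance $8R$ have $S\ge e^{-14R}$. The bound (5) holds in any run with a valid state, and $K\ge k_j$, so their entry of $M$ is at least $\rho$. This proves the first claim, without using Theorem 7.

Now consider the principal run, and suppose that $N$ columns remain. By Theorem 7, the $i$th remaining column of a class is removed if any of the first $i$ is sampled. The expected number of columns for which this does not happen is at most
$$q\sum_{i\ge1}e^{-4qi/N}\le N/4.$$
So each iteration halves $N$ with probability at least $1/2$, apart from the negligible chance that $G$ fails. It is very likely that $O(L^2)$ iterations suffice.

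An entry at least $\rho/2$ has $S\ge\rho/4$, and $\rho$ is bounded below by a constant. By Theorem 6, each row and each column has $\tilde O(m)$ such entries. There are $O(n/m)$ rows, and each probe is assigned to $O(1)$ nodes, so there are $\tilde O(n)$ candidates.

By division into square blocks, a matrix product with dimensions $n_1,n_2,n_3$ takes time
$$O\big(n_1n_2n_3\min\{n_1,n_2,n_3\}^{\omega-3}\big).\tag{6}$$
Forming $X$ and $Y$ takes $\tilde O(nK)$ time, and Step 1 takes $\tilde O(nK^{\omega-1})$. Step 2 minimizes one quadratic in $\lambda$ for each column and landmark, in $\tilde O(nK)$ time overall. The product in Step 3 has dimensions $\tilde O(n/K)$, $K$ and $O(n)$, and takes $\tilde O(n^2K^{\omega-3})$ time.

A position reported in Step 3 lies in the support of $\hat x$ or is one of the $\tilde O(m)$ positions where the landmark is at least $3\rho/4$. So decoding and reporting take $\tilde O(n/K)$ time per column. Since $K^2\le n$ and $\omega\ge2$, all these costs are within the stated bound. □

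**Theorem 9** *For all $0<f\le g$ there is a constant $C$ with the following property. For every tree in $CFN_{f,g}$ and $k\ge Cn^{2\alpha}\log^{21}n$, with probability at least $1-1/(nk)$, IFB returns the true topology in total time*
$$\tilde O\left(n^{1+2\alpha}+\frac{n^2}{\min\{k,\sqrt n\}^{3-\omega}}\right).$$
*In particular, IFB is AFC. If also $k\ge\sqrt n$, the time is $\tilde O(n^{1+2\alpha}+n^{(1+\omega)/2})$.*

*Proof* By Theorem 8, the proof of Theorem 5 still gives correctness and bounds all work other than the searches of the principal run.

If $\alpha\ge1/2$, that run has $\gamma\ge\frac34\ln2$ and uses only direct search, in time $\tilde O(n^{1+2\alpha})$.

If $\alpha<1/2$, it has $\gamma<\frac34\ln2$ for large $L$. Theorem 8 covers the rounds satisfying (4), and testing their candidates takes $\tilde O(nk_j)$ time. In the other rounds $K=\tilde O(m)$, because $k_j=\tilde O(m)$. By (6), direct search then takes time
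$$\tilde O\big(n^{\omega-1}m^{2\alpha+2-\omega}+n^2m^{2\alpha(\omega-2)-1}\big).$$
The first term is monotone in $m\in[1,n]$, so it is at most $n^{\omega-1}+n^{1+2\alpha}$, and $n^{\omega-1}\le n^2K^{\omega-3}$. The second is at most $n^2m^{\omega-3}=\tilde O(n^2K^{\omega-3})$.

The failure probability is $e^{-\Omega(L^2)}\le1/(nk)$. Since IFB uses neither $f$ nor $g$, it satisfies Definition 1. □

## A matching lower bound

A lower bound on the number of sites does not settle the running time, since a method could read only a few leaves at each site, chosen adaptively. The next theorem bounds the number of entries read.

**Theorem 10** *For each $g>g^*$ there is $c>0$ such that, for every $n\ge8$, there are two trees in $CFN_{g,g}$ with the following property. Suppose that on each of them, with probability at least $2/3$, a randomized adaptive algorithm returns the true topology after reading at most $t$ entries of the alignment. Then $t\ge cn^{1+2\alpha}$, whatever the sequence length.*

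*Proof* Let $h=\lfloor\log_2(n/4)\rfloor$ and $\theta=e^{-2g}$. Choose four rooted binary trees $T_1,\dots,T_4$ with $n$ leaves in total, all at depth at least $h$. The two model trees are $((T_1,T_2),(T_3,T_4))$ and $((T_1,T_3),(T_2,T_4))$, with all weights $g$. Call their laws $P_1$ and $P_2$. Let $P_0$ be the law in which the four subtrees evolve independently from uniform roots.

Stop the algorithm after $t$ reads. Its *transcript* consists of its coins and the entries read. Given the coins, a transcript is simply the event that certain entries have certain values. Under $P_0$, the different pairs (site, subtree) therefore remain independent given the transcript. Let $N_{il}$ be the number of distinct entries read in $T_l$ at site $i$. Let $W_{il}$ be the $P_0$-conditional mean of the state at the root of $T_l$ at that site.

*The effect of one read.* Fix $i$ and $l$. For an internal vertex $v$, write $\tanh H_v$ for the conditional mean of its state given the leaves read below it. By Bayes' rule, $H_v$ is a sum of one term per child. The term is $0$ for an unread leaf, $\pm\operatorname{artanh}\theta$ for a read leaf, and $\operatorname{artanh}(\theta\tanh H_u)$ for an internal child $u$.

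The last function has derivative at most $\theta$, a standard contraction (see [21]). So a read in this subtree and site changes the conditional mean of the root by at most $\zeta=\theta^{h-1}\operatorname{artanh}\theta$, and other reads leave it unchanged. These conditional means form a martingale starting at zero. Burkholder's inequality [22] bounds its fourth moment by a constant times the expected square of the sum of its squared increments. Hence
$$E_0W_{il}^4=O(\zeta^4E_0N_{il}^2)=O(\zeta^4n\,E_0N_{il}).\tag{7}$$

*The likelihood ratio.* Let $\varphi$ be the density of the four root states at one site under $P_1$, relative to the uniform law. It is bounded below by a constant $c_0(g)>0$. By symmetry under a global flip, $\varphi-1$ is a combination of the seven multilinear monomials of degree two or four, with coefficients in $[-1,1]$.

By conditional independence, the likelihood ratio of the transcript is $\prod_i\varphi_i$, where $\varphi_i=\varphi(W_{i1},\dots,W_{i4})$ is the conditional mean of $\varphi$ at site $i$. Thus
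$$\varphi_i\ge c_0,\qquad E_0\varphi_i=1,\qquad |\varphi_i-1|\le7\max_lW_{il}^2.$$
For $x\ge c_0$ we have $-\ln x\le1-x+O((x-1)^2)$. With (7), the Kullback–Leibler divergence between the laws of the transcript satisfies
$$\mathrm{KL}(P_0\|P_1)=\sum_iE_0[-\ln\varphi_i]=O\Big(\sum_{i,l}E_0W_{il}^4\Big)=O(\zeta^4nt).$$
Since $\theta^4=2^{-2-2\alpha}$ and $2^h\ge n/8$, this is $O(t/n^{1+2\alpha})$. The same bound holds for $P_2$.

By Pinsker's inequality and the triangle inequality, the transcripts under $P_1$ and $P_2$ have total variation distance $O(\sqrt{t/n^{1+2\alpha}})$. Success on both trees requires this distance to be at least $1/3$. □

**Theorem 11** *Fix $0<f\le g$. Consider methods that recover every tree in $CFN_{f,g}$ with probability at least $2/3$, from a sequence length of their choice.*

*(a) If $g\ge\frac{3+\omega}4g^*$, the optimal worst-case running time is $n^{2g/g^*-1}$ up to a factor polylogarithmic in $n$.*

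*(b) Time $O(n^{2-c})$ is achievable for some $c>0$ if and only if $g<\frac32g^*=\frac38\ln2$.*

*Proof* Apply Theorem 9 with a polynomial $k\ge\sqrt n$, stopping at the time bound, and apply Theorem 10. The condition in (a) says that $1+2\alpha\ge(1+\omega)/2$. The condition in (b) says that $1+2\alpha<2$. □

## Extension to the GTR model

Fix an irreducible rate matrix $Q$ on a finite state space, reversible with respect to $\pi$. The root state has law $\pi$, and edge $e$ has transition matrix $e^{\tau_eQ}$. Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $-Q$, with eigenfunctions $\nu_i$ orthonormal in $L^2(\pi)$.

Define $w(e)=\lambda_1\tau_e/2$. This agrees with the CFN weight, and for fixed $Q$ it is a constant multiple of the log-det weight used in [5].

**Theorem 12** *For each fixed $Q$, the conclusion of Theorem 9 holds for GTR model trees with weights in $[f,g]$, after a preprocessing step. The method is not given $Q$, $f$ or $g$, but the constants may depend on them.*

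*Proof* It suffices to produce variables satisfying (M1) and (M2). As in [9] we use an eigenfunction for $\lambda_1$, which we first estimate.

Consider the leaves with no other leaf within four edges. Their balls of radius two edges are disjoint, and each contains two internal vertices, namely the leaf's parent and sibling. So at most half the leaves are of this kind. Sample $L^2$ leaves. It is very likely that one of them has another leaf within four edges.

Reserve $h=\max\{L^{10},K\}$ sites. On them, compute the empirical joint distribution $\hat F_{xy}$ of each sampled leaf $x$ with every other leaf $y$. This takes $\tilde O(nK)$ time. By Hoeffding's inequality, all entries are very likely to be accurate to within $\xi=L/\sqrt h$.

Choose the pair maximizing $\det\hat F_{xy}$. The true matrix is $F_{xy}=\Pi e^{\tau Q}$, where $\Pi=\operatorname{diag}(\pi)$ and $\tau=d(x,y)/\lambda_1$. Its determinant is $e^{\tau\operatorname{tr}Q}\det\Pi$. The chosen pair therefore has $\tau$ between two positive constants.

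The symmetric matrix $\Pi^{-1/2}F_{xy}\Pi^{-1/2}$ has eigenvalues $e^{-\lambda_i\tau}$, and its distinct eigenvalues are separated by a constant. Form its empirical version from the symmetrization of $\hat F_{xy}$ and the diagonal matrix $\hat\Pi$ of the resulting row sums. Take a unit eigenvector for the second largest eigenvalue and multiply it by $\hat\Pi^{-1/2}$. By eigenspace perturbation [23], the resulting function $\psi=\sum_ia_i\nu_i$ is within $O(\xi)$ of a unit eigenfunction for $\lambda_1$.

Pair the unused sites, which leaves enough pairs for all $L$ blocks. Treat each pair as one site with states $(s_v,s'_v)$, and set
$$\sigma_x=(\psi(s_x)-\psi(s'_x))/\sqrt2.$$
These values are computed on demand. The constant term $a_0$ cancels, and every other component decays at least as fast as $e^{-d}$, so (M1) holds. Also
$$E\sigma_x\sigma_y=\sum_{i\ge1}a_i^2e^{-(\lambda_i/\lambda_1)d(x,y)}=(1\pm O(\xi))e^{-d(x,y)}.$$
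Since $\xi=\delta/L$, (M2) holds for large $L$. □

## Discussion

When the cost of reading the sequences is counted, the CFN model has a computational threshold at $\frac32g^*$, in addition to the statistical one at $g^*$. In terms of substitution probability per edge, these are about 0.203 and 0.146. From about 0.186 upward, IFB is optimal up to polylogarithmic factors among all methods, including those that are told $f$ and $g$.

These results are asymptotic. Unlike those in the running time of INC, our constants grow exponentially with $1/f$. The logarithmic factors are large, and the subquadratic bounds rely on fast matrix multiplication. We have not tried to reduce the space below the running time, and we make no claim about empirical performance.

The optimal exponent for $g<\frac{3+\omega}4g^*$ remains open. For very short discretized edges, the method of [10] is faster than IFB. Our lower bound is proved only for CFN, and the optimal exponent for other GTR models is also open.
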